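\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Z}{\mathcal Z}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{A Short Proof and a Correction for the\\ Bregman Proximal Method under Similarity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short convergence proof for \textsc{PAUS}, the stochastic distributed method of Beznosikov et al.\ for monotone variational inequalities under similarity. The progress of one iteration is a sum of two functions, and the two steps of the method return their minimizers. This yields the original bound, with the same constants, at every fixed comparison point, and hence the full gap bound when there is no noise. The original theorem also claims this bound for the expected maximum over comparison points. We show that this claim is false, even up to a constant factor. We prove a corrected bound whose additional term is necessary, and we recover the claimed order for additive noise and for convex-concave saddle point problems.
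\end{abstract}

\section{Introduction}

Monotone variational inequalities (VIs) are a common language for convex minimization, saddle point problems (SPPs) and games. We consider the problem
\begin{equation}\label{eq:VI}
\text{Find } z^*\in\Z:\quad \la F(z^*),z-z^*\ra+g(z)-g(z^*)\ge0,\quad\forall z\in\Z,
\end{equation}
where $\Z\subseteq\R^d$ is closed and convex, $F$ is monotone and Lipschitz, and $g:\Z\to\R$ is convex and lower semicontinuous. In distributed learning, $F=\frac1m\sum_{i=1}^mF_i$ is spread over $m$ nodes. Every evaluation of $F$ then costs a round of communication, and the goal is to use few rounds.

\subsection{Similarity}

If the nodes hold similar data, the server's operator $F_1$ is a good model of $F$: their difference has a small Lipschitz constant $\delta$. \citet{paus} exploit this in an arbitrary Bregman geometry with their Proximal Algorithm under Similarity (\textsc{PAUS}). They measure accuracy by
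\[
\Gap(u)=\sup_{z\in\Z}G(u,z),\qquad G(u,z)=\la F(z),u-z\ra+g(u)-g(z).
\]
Their main result (Theorem 3.2 there) states that the output $\tilde u^K$ of $K$ iterations with stepsize $\gamma\le1/(2\delta)$ satisfies
\begin{equation}\label{eq:printed}
\E\Big[\sup_{z\in\Z}G(\tilde u^K,z)\Big]\le\frac{D}{K\gamma}+\frac{2\gamma}{3}\sigma^2 .
\end{equation}
Here $D$ is the Bregman radius of $\Z$ and $\sigma^2$ is the variance of the oracle. Their proof takes expectations for a fixed $z$ and maximizes afterwards, so what it establishes is
\begin{equation}\label{eq:proved}
\sup_{z\in\Z}\E\big[G(\tilde u^K,z)\big]\le\frac{D}{K\gamma}+\frac{2\gamma}{3}\sigma^2 .
\end{equation}
The two statements agree when $\sigma=0$. In general they differ, and we will see that \eqref{eq:printed} is false.

\subsection{Related works}

\paragraph{Extragradient methods.} The Extra Gradient method of \citet{korpelevich} was carried over to Bregman geometry by \citet{nemirovski}. \textsc{PAUS} is a Bregman variant of the forward-backward-forward splitting of \citet{tseng}. The usual analyses of such methods rest on the three-point identity \citep{chen}. The shortest one we know, for deterministic Mirror Prox, is Proposition 1 of \citet{cohen}. Our descent lemma belongs to this family.

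\paragraph{Distributed methods exploiting similarity.} This line of work began with \citet{shamir} for minimization. Euclidean methods for SPPs and VIs were developed by \citet{beznosikov} and \citet{kovalev}.

\paragraph{Stochastic methods.} \citet{juditsky} bound the expected gap of Mirror Prox with two independent samples per iteration. \textsc{PAUS} uses one sample twice, following \citet{mishchenko}, whose Theorem 3 is stated for a fixed comparison point. Like \citet{paus}, we borrow their recentering of the noise at the current iterate. The danger of exchanging supremum and expectation is well known \citep{alacaoglu,bassily}. \citet{yoon} bound the expected gap of same-sample Euclidean extragradient with an additional term involving the Lipschitz constant of the samples. They also show that the method can fail when the samples are not Lipschitz. Our counterexamples have monotone and Lipschitz samples.

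\subsection{Contribution}

\begin{itemize}
\item We prove \eqref{eq:proved} with the original constants and stepsize range. The whole proof is Appendices \ref{app:lemma} and \ref{app:main}. The original argument expands two three-point identities, regroups the cross terms, and carries four remainder terms into each theorem. We evaluate two functions at their minimizers and keep one remainder, which absorbs the noise. The ingredients are classical; the saving comes from this splitting. It also gives the strongly monotone rate.
\item We do not prove \eqref{eq:printed}, because it is false. It fails for a bilinear game with additive noise, and for general monotone VIs it fails by an unbounded factor.
\item We prove \eqref{eq:printed} up to an absolute constant for additive noise and for convex-concave SPPs. For general VIs we prove it up to a constant with an additional term of order $\gamma\delta\sigma\sqrt D$, which cannot be removed.
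\end{itemize}

\paragraph{Paper organization.} Section \ref{sec:prel} fixes the setting. Section \ref{sec:mon} treats monotone VIs, and Section \ref{sec:strong} treats strongly monotone ones. All proofs are in the appendix, and none relies on a result of \citet{paus}.

\section{Preliminaries}\label{sec:prel}

\paragraph{Notation.} We fix a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$. The samples $\xi^0,\xi^1,\dots$ are independent copies of $\xi$, and $F(\cdot,\xi)$ is a stochastic oracle for $F$. We write
\[
Q(z,\xi)=F(z,\xi)-F_1(z),\qquad \zeta_k(z)=F(z,\xi^k)-F(z).
\]

\begin{definition}
Let $w$ be differentiable and $1$-strongly convex on $\Z$. Its Bregman divergence is
\[
V(u,v)=w(u)-w(v)-\la\nabla w(v),u-v\ra\ge\tfrac12\|u-v\|^2 .
\]
For a starting point $z^0$ we put $D=\sup_{z\in\Z}V(z,z^0)$.
\end{definition}

The following assumptions are taken from \citet{paus}.

\begin{assumption}[Stochastic oracle]\label{ass:oracle}
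For all $z\in\Z$, $\E F(z,\xi)=F(z)$. In addition, one of the following holds:
\textup{(a)} $\E\|\zeta_k(z)\|_*^2\le\sigma^2$ for all $z\in\Z$;
\textup{(b)} $\E\|\zeta_k(z^*)\|_*^2\le\sigma_*^2$.
\end{assumption}

\begin{assumption}[Monotonicity]\label{ass:mon}
The operator $F_1$ and every operator $F(\cdot,\xi)$ are monotone on $\Z$.
\end{assumption}

\begin{assumption}[$\delta$-similarity]\label{ass:sim}
For every $\xi$ and all $u,v\in\Z$, $\|Q(u,\xi)-Q(v,\xi)\|_*\le\delta\|u-v\|$.
\end{assumption}

\section{Monotone case}\label{sec:mon}

\subsection{Main algorithm}

Algorithm \ref{alg} recalls the method. An iteration takes two rounds of communication. As in the original theorem, the server's subproblems are solved exactly.

\begin{algorithm}[ht]
\caption{\textsc{PAUS} \citep{paus}}\label{alg}
\begin{algorithmic}[1]
\Require $0<\gamma\le1/(2\delta)$, $\alpha\ge0$, $z^0\in\Z$, $K\ge1$
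\For{$k=0,\dots,K-1$}
\State Draw $\xi^k$ and find $u^k\in\Z$ such that, for all $z\in\Z$,
\begin{equation}\label{eq:s1}
\big\la\gamma\big(F_1(u^k)+Q(z^k,\xi^k)\big)+\nabla w(u^k)-\nabla w(z^k),\,z-u^k\big\ra+\gamma\big(g(z)-g(u^k)\big)\ge0
\end{equation}
\State Put $h^k=Q(u^k,\xi^k)-Q(z^k,\xi^k)$ and
\begin{equation}\label{eq:s2}
z^{k+1}=\arg\min_{z\in\Z}\big\{\gamma\la h^k,z\ra+(1+\alpha)V(z,u^k)\big\}
\end{equation}
\EndFor
\State \textbf{return} $\tilde u^K=\frac1K\sum_{k=0}^{K-1}u^k$ (monotone case) or $z^K$ (strongly monotone case)
\end{algorithmic}
\end{algorithm}

We begin with a descent lemma for the quantity
\[
R_k(z)=\la F(u^k,\xi^k),u^k-z\ra+g(u^k)-g(z).
\]

\begin{lemma}\label{lem}
Under Assumption \ref{ass:sim}, for all samples and all $z\in\Z$,
\[
\gamma R_k(z)+\tfrac38\|u^k-z^k\|^2\le V(z,z^k)+\alpha V(z,u^k)-(1+\alpha)V(z,z^{k+1}).
\]
\end{lemma}

See Appendix \ref{app:lemma}. The convergence theorem follows by summation.

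\begin{theorem}\label{th:main}
Under Assumptions \ref{ass:oracle}(a), \ref{ass:mon} and \ref{ass:sim}, \textsc{PAUS} with $\alpha=0$ satisfies
\[
\E\,G(\tilde u^K,z)\le\frac{V(z,z^0)}{K\gamma}+\frac{2\gamma}{3}\sigma^2\qquad\text{for every }z\in\Z.
\]
In particular \eqref{eq:proved} holds, and with an exact oracle $\Gap(\tilde u^K)\le D/(K\gamma)$.
\end{theorem}

See Appendix \ref{app:main}. The proof uses the variance only at the point $z$, and it does not use the monotonicity of $F_1$. Substituting a stepsize gives the complexity.

\begin{corollary}\label{cor:main}
With $\gamma=\min\{1/(2\delta),\sigma^{-1}\sqrt{D/K}\}$, the bound in \eqref{eq:proved} is at most $2\delta D/K+2\sigma\sqrt{D/K}$. Hence $\sup_z\E\,G(\tilde u^K,z)\le\varepsilon$ after
\[
\mathcal O\Big(\frac{D\delta}{\varepsilon}+\frac{D\sigma^2}{\varepsilon^2}\Big)\ \text{communication rounds.}
\]
\end{corollary}

\subsection{Expected gap}

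We now move the supremum inside the expectation. This subsection is not needed for Theorem \ref{th:main}. We first show that the bound has to change.

\begin{proposition}\label{prop}
There are Euclidean problems with $g=0$ and Lipschitz $F_1$ that satisfy Assumptions \ref{ass:oracle}(a), \ref{ass:mon} and \ref{ass:sim}, and on which \textsc{PAUS} with $\gamma=1$, $\alpha=0$ behaves as follows.
\begin{enumerate}
\item[\textup{(a)}] For each $K$ there is a bilinear game with additive noise for which the right side of \eqref{eq:printed} equals $7/(6K)$, while $\E\,\Gap(\tilde u^K)\ge(\sqrt2-o(1))/K$ as $K\to\infty$.
\item[\textup{(b)}] For all $K\ge1$, $\delta\in(0,\frac12]$ and $\sigma\in(0,1]$ there is a problem with $1\le D\le2$ and
$\E\,\Gap(\tilde u^K)\ge\delta\sigma/32$.
\end{enumerate}
\end{proposition}

See Appendix \ref{app:counter}. Take $\delta=\frac12$ and $\sigma=K^{-1/2}$ in (b). The right side of \eqref{eq:printed} is then at most $3/K$, while the left side is at least $1/(64\sqrt K)$. So no constant factor repairs \eqref{eq:printed}.

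Let $\lambda$ be the smallest common Lipschitz constant of the noise maps $\zeta_k$. Assumption \ref{ass:sim} gives $\lambda\le2\delta$, and $\lambda=0$ for additive noise.

\begin{theorem}\label{th:gap}
Let the assumptions of Theorem \ref{th:main} hold, with $D<\infty$.
\begin{enumerate}
\item[\textup{(a)}] In general,
\[
\E\,\Gap(\tilde u^K)\le\frac{D}{K\gamma}+\frac{2\gamma}{3}\sigma^2+\sigma\sqrt{\frac{2D}{K}}+6\gamma\lambda\sigma\sqrt D .
\]
\item[\textup{(b)}] Suppose that $\Z=\mathcal X\times\mathcal Y$ and $\|(x,-y)\|=\|(x,y)\|$ for all $x,y$. Suppose also that $F(\cdot,\xi)$ and $F$ are the operators $(\nabla_x,-\nabla_y)$ of convex-concave functions $f(\cdot,\xi)$ and $f=\E f(\cdot,\xi)$. Then
\[
\E\,\Gap(\tilde u^K)\le\frac{9D}{K\gamma}+17\gamma\sigma^2 .
\]
\end{enumerate}
\end{theorem}

See Appendix \ref{app:gap}. By the AM--GM inequality, the third term in (a) is smaller than the sum of the first two. Thus \eqref{eq:printed} holds within a factor of $2$ for additive noise. Letting $K\to\infty$ and then $\sigma\to0$ in Proposition \ref{prop}(b) shows that the fourth term is needed. Tuning $\gamma$ as before gives the following.

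\begin{corollary}
With a suitable stepsize, $\E\,\Gap(\tilde u^K)\le\varepsilon$ after
\[
\mathcal O\Big(\frac{D\delta}{\varepsilon}+\frac{D\sigma^2+\lambda\sigma D^{3/2}}{\varepsilon^2}\Big)\ \text{communication rounds.}
\]
In the setting of Theorem \ref{th:gap}(b), the term with $\lambda$ can be dropped.
\end{corollary}

\section{Extension to strongly monotone VIs}\label{sec:strong}

Lemma \ref{lem} also gives the linear rate.

\begin{assumption}\label{ass:strong}
For every $\xi$ and all $u,v\in\Z$,
$\la F(u,\xi)-F(v,\xi),u-v\ra\ge\frac\mu2\big(V(u,v)+V(v,u)\big)$.
\end{assumption}

\begin{theorem}\label{th:strong}
Under Assumptions \ref{ass:oracle}(b), \ref{ass:sim} and \ref{ass:strong}, \textsc{PAUS} with $\alpha=\gamma\mu/2$ satisfies
\[
\Big(1+\frac{\gamma\mu}{2}\Big)\,\E V(z^*,z^{k+1})\le\E V(z^*,z^k)+\frac{2\gamma^2}{3}\sigma_*^2 .
\]
\end{theorem}

See Appendix \ref{app:strong}. For $\gamma\mu\le2$, a condition that the original proof also uses, we have $(1+\gamma\mu/2)^{-1}\le1-\gamma\mu/4$. This recovers Theorem 4.2 of \citet{paus}.

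\section{Conclusion}

The guarantees of \textsc{PAUS} follow from one inequality, obtained by evaluating two functions at their minimizers. The original bound holds at each fixed comparison point. For the expected gap, its order is correct for additive noise and convex-concave SPPs, while general monotone VIs require one more term.

\appendix
\section{Appendix with missing proofs}

\subsection{Proof of Lemma \ref{lem}}\label{app:lemma}

We must show that $\psi_1(z)+\psi_2(z)\ge\frac38\|u^k-z^k\|^2$, where
\begin{align*}
\psi_1(z)&=V(z,z^k)-V(z,u^k)+\gamma\la h^k,u^k-z\ra-\gamma R_k(z),\\
\psi_2(z)&=(1+\alpha)\big(V(z,u^k)-V(z,z^{k+1})\big)-\gamma\la h^k,u^k-z\ra .
\end{align*}
By definition, $V(z,p)-V(z,q)$ is affine in $z$ with gradient $\nabla w(q)-\nabla w(p)$. Hence the left side of \eqref{eq:s1} is $\psi_1(z)-\psi_1(u^k)$, and $u^k$ minimizes $\psi_1$ over $\Z$. Likewise, $\psi_2$ is affine, and its gradient is that of the objective in \eqref{eq:s2} at its minimizer. So $z^{k+1}$ minimizes $\psi_2$ over $\Z$.

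Put $a=\|u^k-z^k\|$ and $b=\|z^{k+1}-u^k\|$. Since $\gamma\|h^k\|_*\le\gamma\delta a\le a/2$,
\begin{align*}
\psi_1(z)+\psi_2(z)&\ge\psi_1(u^k)+\psi_2(z^{k+1})\\
&=V(u^k,z^k)+(1+\alpha)V(z^{k+1},u^k)-\gamma\la h^k,u^k-z^{k+1}\ra\\
&\ge\tfrac12(a^2+b^2-ab)\ge\tfrac38a^2 .\tag*{$\square$}
\end{align*}

\subsection{Proof of Theorem \ref{th:main}}\label{app:main}

Fix $z\in\Z$. Monotonicity of $F(\cdot,\xi^k)$ gives $G(u^k,z)\le R_k(z)+\la\zeta_k(z),z-u^k\ra$. By Young's inequality, for any vector $s$,
\begin{equation}\label{eq:young}
\gamma\la s,z^k-u^k\ra\le\tfrac23\gamma^2\|s\|_*^2+\tfrac38\|u^k-z^k\|^2 .
\end{equation}
Taking $s=\zeta_k(z)$ and using Lemma \ref{lem} with $\alpha=0$, we get
\[
\gamma G(u^k,z)\le V(z,z^k)-V(z,z^{k+1})+\tfrac23\gamma^2\|\zeta_k(z)\|_*^2+\gamma\la\zeta_k(z),z-z^k\ra .
\]
The last term has mean zero, because $z^k$ is independent of $\xi^k$. Sum over $k<K$, take expectations, divide by $K\gamma$, and use the convexity of $G(\cdot,z)$.\hfill$\square$

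\subsection{Proof of Proposition \ref{prop}}\label{app:counter}

Throughout, $w=\frac12\|\cdot\|_2^2$, $g=0$ and $\gamma=1$. Problem \eqref{eq:s1} is strongly monotone, so its solution is unique. Since $\Gap\ge0$, it suffices to bound the gap from below on an event of large probability.

\paragraph{Part (a).}
Let $\Z$ be the unit ball of $\mathbb C^n=\R^{2n}$ with $n=K^3$, and let $z^0=0$. Put
\[
F(z)=F_1(z)=i\theta z,\qquad \theta=\pi/K,\qquad F(z,\xi)=F(z)+\xi,
\]
where $\xi$ is uniform on the $2n$ vectors $\pm K^{-1/2}e_j$. For $z=x+iy$ this is the game $\min_x\max_y-\theta\la x,y\ra$. The assumptions hold with $\delta=\frac12$, $\sigma^2=1/K$ and $D=\frac12$, so the right side of \eqref{eq:printed} is $7/(6K)$.

With probability at least $1-1/K$, the $K$ samples use distinct coordinates. Work on this event and put $\rho=(1+i\theta)^{-1}$. Here $h^k=0$, and
\[
z^{k+1}=u^k=\rho(z^k-\xi^k)=-\sum_{l\le k}\rho^{k+1-l}\xi^l .
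\]
Indeed, these points lie in $\Z$ and satisfy $F(u^k)+\xi^k+u^k-z^k=0$. Summing this equation gives $KF(\tilde u^K)=\sum_{l<K}(\rho^{K-l}-1)\xi^l$. As $F$ is skew-symmetric, $\Gap(u)=\|F(u)\|$. Finally, $\rho^l=e^{-i\pi l/K}+\mathcal O(1/K)$ uniformly in $l\le K$. Therefore
\[
K^2\,\Gap(\tilde u^K)^2=\frac1K\sum_{l=1}^K|1-\rho^l|^2\longrightarrow\int_0^1|1-e^{-i\pi t}|^2\,dt=2 .
\]

\paragraph{Part (b).}
We provide one coordinate for each possible set of samples, so that the comparison point can encode the run. This device is familiar from lower bounds on uniform convergence \citep{feldman}.

\textbf{Step 1: the problem.} Put $\tau=\sigma/4$ and $c=\delta/2\le\frac14$, and take an integer $n\ge\max\{K(K+1),K/\tau^2\}$. Let $\mathcal S$ be the family of $K$-element subsets of $\{1,\dots,n\}$, and put
\[
\Lambda=|\mathcal S|+1,\qquad \eta=\frac{c\tau}{8\Lambda},\qquad \beta=c(\tau-\eta).
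\]
We write $z=(x,s,y)\in\R^n\times\R\times\R^{\mathcal S}$, with basis vectors $e_j$, $e_s$, $e_S$. Let
\[
\Z=\Big\{x\ge0,\ \sum_jx_j=\tau,\ |s|\le1,\ y\ge0,\ \sum_Sy_S\le1\Big\},\qquad z^0=\tau e_1-\beta e_s .
\]
Then $1\le D\le2$. With the linear functions
\[
q=s-\sum_Sy_S,\qquad \ell_S=\sum_{j\notin S}x_j+\sum_{S'\ne S}y_{S'},
\]
define the Lipschitz operator
\[
F_1(z)=(x,-\beta,0)+\Lambda\Big[q\nabla q+\sum_S\min\{y_S,\eta\}\,e_S+\frac1\eta\sum_S\Big(\ell_Sy_Se_S-\frac{y_S^2}{2}\nabla\ell_S\Big)\Big].
\]
Let $\xi$ be uniform on $\{1,\dots,n\}$. Put $F(z,j)=F_1(z)+Q(z,j)$ and $F=\E F(\cdot,\xi)$, where
\begin{gather*}
Q(z,j)=-3\tau e_j+c\,(p_je_s-r_je_j),\\
\rho_j=\max_{S\ni j}y_S-\eta,\qquad r_j=(\rho_j)_+,\qquad p_j=(x_j+\rho_j)_+-(\rho_j)_+ .
\end{gather*}

\textbf{Step 2: similarity and variance.} On $\Z$, the continuous map $(x_j,\rho_j)\mapsto(p_j,r_j)$ has three linear pieces: $(x_j,\rho_j)$, $(x_j+\rho_j,0)$ and $(0,0)$. So $Q(\cdot,j)$ is Lipschitz with constant $\sqrt2c\le\delta$. Next, $0\le p_j\le x_j\le\tau$ and
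\[
\E r_\xi^2\le\E\sum_{S\ni\xi}y_S\le K/n\le\tau^2 .
\]
Hence the variance is at most $\E\|Q(z,\xi)\|^2\le(3\tau+2c\tau)^2\le\sigma^2$.

\textbf{Step 3: monotonicity.} Fix $j$ and move along a segment in $\Z$ with constant velocity $\dot z$. The segment splits into finitely many intervals on which the signs of $\rho_j$, $x_j+\rho_j$, $y_S-\eta$ and $\ell_S-\eta$ are constant, and one set $T\ni j$ attains the maximum in $\rho_j$. By continuity, it suffices to check that $\la F_1(z),\dot z\ra$ and $\la F(z,j),\dot z\ra$ are nondecreasing on each interval.

Call $S$ \emph{stiff} if $y_S\le\eta$ or $\ell_S\ge\eta$, and put $B=|\dot q|+\sum_{S\text{ stiff}}|\dot y_S|$. Differentiating and applying the Cauchy--Schwarz inequality, we get
\[
\frac{d}{dt}\la F_1(z),\dot z\ra=\|\dot x\|^2+\Lambda\Big[\dot q^2+\sum_{S:\,y_S\le\eta}\dot y_S^2+\sum_S\frac{\ell_S}{\eta}\dot y_S^2\Big]\ge\dot x_j^2+B^2 .
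\]
The derivative of $\la Q(z,j),\dot z\ra$ is $cA$, where $A=\dot p_j\dot s-\dot r_j\dot x_j$. There are three cases.
\begin{itemize}
\item If $x_j+\rho_j\le0$, then $A=0$.
\item If $\rho_j\ge0$, every $S\ne T$ is stiff, since $\ell_S\ge y_T\ge\eta$. Here $A=\dot x_j\big(\dot q+\sum_{S\ne T}\dot y_S\big)$.
\item If $\rho_j<0<x_j+\rho_j$, every $S$ is stiff: $y_S<\eta$ for $S\ni j$, and $\ell_S\ge x_j+y_T>\eta$ for $S\not\ni j$. Here $A=(\dot x_j+\dot y_T)\big(\dot q+\sum_S\dot y_S\big)$.
\end{itemize}
In every case $|cA|\le\frac14(|\dot x_j|+B)B\le\frac12(\dot x_j^2+B^2)$. Thus $F_1$ and $F(\cdot,j)$ are monotone. So is $F_1+2Q(\cdot,j)$, which can serve as the second node of a network with $m=2$.

\textbf{Step 4: the run.} With probability at least $1-K(K+1)/(2n)\ge\frac12$, the indices $1,\xi^0,\dots,\xi^{K-1}$ are distinct. Work on this event. Suppose that $z^k=\tau e_i-\beta e_s$ and $\xi^k=j\ne i$. For $u=\tau e_j$,
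\[
F_1(u)+Q(z^k,j)+u-z^k=(\tau e_j-\beta e_s)-3\tau e_j+(\tau e_j-\tau e_i+\beta e_s)=-\tau(e_i+e_j).
\]
The inner product of this vector with $z-u$ is $\tau(\tau-x_i-x_j)\ge0$ for $z\in\Z$. So $u^k=\tau e_j$. Then $h^k=\beta e_s$, and $z^{k+1}=\tau e_j-\beta e_s$. By induction, $u^k=\tau e_{\xi^k}$ for all $k<K$.

\textbf{Step 5: the gap.} Take $S=\{\xi^0,\dots,\xi^{K-1}\}$ and $z=\tilde u^K+e_s+e_S\in\Z$. At this point $q=\ell_S=0$. Also $\la\nabla\ell_S,e_s+e_S\ra=0$, so $\la F_1(z),e_s+e_S\ra=-\beta+\Lambda\eta$. Using $\E p_\xi\le\tau/n$ and $n\ge16$, we obtain
\[
G(\tilde u^K,z)=-\la F(z),e_s+e_S\ra\ge\beta-\Lambda\eta-\frac{c\tau}{n}\ge\frac{c\tau}{2}.
\]
Hence $\E\,\Gap(\tilde u^K)\ge c\tau/4=\delta\sigma/32$.\hfill$\square$

\subsection{Proof of Theorem \ref{th:gap}}\label{app:gap}

The set $\{(z,F(z),g(z)):z\in\Z\}$ is separable, so the supremum defining $\Gap$ can be taken over a fixed countable set. By monotone convergence, it suffices to bound $\E\,G(\tilde u^K,\hat z)$ for a random point $\hat z\in\Z$ with finitely many values. By convexity, it is enough to bound $\frac1K\sum_k\E\,G(u^k,\hat z)$. Lemma \ref{lem} holds for all $z$ simultaneously, so
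\begin{equation}\label{eq:regret}
\sum_{k<K}\Big(\gamma R_k(\hat z)+\tfrac38\|u^k-z^k\|^2\Big)\le D .
\end{equation}
Let $\E_k$ denote expectation given $\xi^0,\dots,\xi^{k-1}$. Put $\bar z^k=\E_k\hat z$ and $\bar u^k=\E_ku^k$, both in $\Z$. In an inner product with a vector determined by $\xi^0,\dots,\xi^k$, we may replace $\hat z$ by $\bar z^{k+1}$ without changing the mean.

\textbf{Step 1: two estimates.} Let $b_k=\|\bar z^{k+1}-\bar z^k\|$ and $d_k=\|u^k-\bar u^k\|$. We claim that
\begin{equation}\label{eq:two}
\sum_{k<K}\E b_k^2\le2D,\qquad \E d_k^2\le4\gamma^2\sigma^2 .
\end{equation}
The first is a martingale inequality in the manner of \citet{pisier}. Since $\E_k\bar z^{k+1}=\bar z^k$,
\[
\tfrac12\E b_k^2\le\E V(\bar z^{k+1},\bar z^k)=\E V(\bar z^{k+1},z^0)-\E V(\bar z^k,z^0),
\]
and the right side telescopes. The second is a stability estimate in the manner of \citet{bousquet}. Let $u'$ solve \eqref{eq:s1} with an independent sample $\xi'$ in place of $\xi^k$. Test each of the two inequalities at the other solution and add. Monotonicity of $F_1$ and strong convexity of $w$ give
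\[
\|u^k-u'\|\le\gamma\|F(z^k,\xi^k)-F(z^k,\xi')\|_* .
\]
By Jensen's inequality, $\E d_k^2\le\E\|u^k-u'\|^2\le4\gamma^2\sigma^2$.

\textbf{Step 2: part (a).} The operator $F$ is monotone, and $\Z$ has diameter at most $2\sqrt{2D}$. Hence
\[
G(u^k,\hat z)\le R_k(\hat z)+\la\zeta_k(u^k),\hat z-u^k\ra
\le R_k(\hat z)+\la\zeta_k(\bar u^k),\hat z-u^k\ra+2\sqrt{2D}\,\lambda d_k .
\]
Since $\E_k\zeta_k(\bar u^k)=0$, inequality \eqref{eq:young} gives
\begin{align*}
\E\la\zeta_k(\bar u^k),\hat z-u^k\ra&=\E\la\zeta_k(\bar u^k),(\bar z^{k+1}-\bar z^k)+(z^k-u^k)\ra\\
&\le\sigma\sqrt{\E b_k^2}+\frac{2\gamma}{3}\sigma^2+\frac{3}{8\gamma}\E\|u^k-z^k\|^2 .
\end{align*}
By \eqref{eq:two}, $\sum_k\sqrt{\E b_k^2}\le\sqrt{2DK}$ and $\E d_k\le2\gamma\sigma$. Sum over $k$, and use \eqref{eq:regret} and $4\sqrt2<6$.

\textbf{Step 3: part (b).} Let $\Phi(u,z)=f(u_x,z_y)-f(z_x,u_y)$, and define $\Phi_k$ in the same way from $f(\cdot,\xi^k)$. Convexity-concavity shows that $\Phi(u,\cdot)$ is concave and that
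\[
\la F(z),u-z\ra\le\Phi(u,z),\qquad \Phi_k(u,z)\le\la F(u,\xi^k),u-z\ra .
\]
Conditional Jensen's inequality gives $\E\Phi(u^k,\hat z)\le\E\Phi(u^k,\bar z^{k+1})$. Therefore, with $\varphi=f(\cdot,\xi^k)-f$,
\[
\E\,G(u^k,\hat z)\le\E R_k(\hat z)+\E\big[\varphi(\bar z^{k+1}_x,u^k_y)-\varphi(u^k_x,\bar z^{k+1}_y)\big].
\]
Let $P$ be either argument of $\varphi$, and put $\bar P=\E_kP$. Then $\E\varphi(\bar P)=0$.

The symmetry of the norm makes both coordinate projections nonexpansive, so $\|P-\bar P\|\le t:=b_k+d_k$. It also implies that $\|\nabla\varphi\|_*=\|\zeta_k\|_*$ and that $\nabla\varphi$ is $2\delta$-Lipschitz. As $\delta\le1/(2\gamma)$,
\[
|\varphi(P)-\varphi(\bar P)|\le\|\zeta_k(\bar P)\|_*\,t+\delta t^2\le\frac\gamma2\|\zeta_k(\bar P)\|_*^2+\frac{t^2}{\gamma}.
\]
Applying this to both points, with $\E t^2\le2\E b_k^2+8\gamma^2\sigma^2$, we get
\[
\E\,G(u^k,\hat z)\le\E R_k(\hat z)+17\gamma\sigma^2+\frac4\gamma\E b_k^2 .
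\]
Sum over $k$, and use \eqref{eq:regret} and \eqref{eq:two}.\hfill$\square$

\subsection{Proof of Theorem \ref{th:strong}}\label{app:strong}

By \eqref{eq:VI}, $G(u^k,z^*)\ge0$. Together with Assumption \ref{ass:strong}, this gives
\[
\alpha V(z^*,u^k)\le\gamma R_k(z^*)+\gamma\la\zeta_k(z^*),z^*-u^k\ra .
\]
Add Lemma \ref{lem} at $z=z^*$ and apply \eqref{eq:young} with $s=\zeta_k(z^*)$:
\[
(1+\alpha)V(z^*,z^{k+1})\le V(z^*,z^k)+\tfrac23\gamma^2\|\zeta_k(z^*)\|_*^2+\gamma\la\zeta_k(z^*),z^*-z^k\ra .
\]
The last term has mean zero, and the claim follows by taking expectations.\hfill$\square$

\end{document}
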